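\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\intercal}
\renewcommand{\Re}{\operatorname{Re}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Linear-Quadratic Games with Common Noise:\\ Bounded Riccati Solutions without Nash Equilibrium}
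\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear-quadratic McKean-Vlasov games with deterministic matrix coefficients, Miller and Pham obtain an open-loop Nash equilibrium from any solution of a Riccati system. We show that this implication fails when the terminal weights depend on a common noise and the players control the volatility. Our main example is a two-player game with a two-dimensional common noise, constant coefficients in the state equation, uniformly convex costs, and terminal weights that are rational functions of the noise, bounded with all their derivatives. For every horizon $T>1$ its Riccati system has a bounded, uniformly nondegenerate solution, and yet an equilibrium exists only for $T<1$. With bounded measurable weights, on any horizon, such a solution can coexist with an infinite-dimensional space of equilibria, or with the absence of approximate equilibria. These two behaviours of the equilibria are stable under perturbation of the coefficients. For driftless games with constant volatility coefficients and no running state cost, we prove that the implication does hold with a single Brownian motion. A last example, with one common and one idiosyncratic Brownian motion and bounded analytic weights, loses its equilibrium exactly at $T=\pi/2$.
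\end{abstract}

\section{Introduction}\label{secintro}

\subsection{General introduction and motivation}

Linear-quadratic (LQ) games are useful because the search for a Nash equilibrium reduces to a system of Riccati equations. For open-loop equilibria this system is not symmetric, and it may blow up even in deterministic games \cite{Eng}. The general results of the theory are therefore conditional: if the Riccati system has a solution, then an explicit feedback generates an equilibrium. Such results are proved by Sun and Yong \cite{SY} for stochastic games, by Miller and Pham \cite[Theorem 2.3]{MP} for McKean-Vlasov games, and by Li, Shi and Yong \cite{LSY} on an infinite horizon. In all of them the matrix coefficients are deterministic.

With a common noise it is natural to let these coefficients be random. The Riccati system then becomes a quadratic backward stochastic differential equation (BSDE). For one player the theory survives \cite{Tang,Pham}, and a discrete-time theory for games is developed in \cite{WLM}. Miller and Pham extend their method to this setting in \cite[Section 3.2]{MP}. They leave the existence of a bounded Riccati solution as a conjecture, to be checked in each example, and state that the remaining linear BSDE is solvable once this is done. However, the coefficients of that BSDE and of the closed-loop equation contain the martingale integrand of the Riccati solution, which need not be bounded.

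In this paper we show that this difficulty cannot be removed: \emph{a game may satisfy the conjecture and have no equilibrium}. All our games have two players and constant coefficients in the state equation. Their Riccati solutions are explicit and \emph{regular}: the solution and the inverse matrix in the feedback are bounded, and the quadratic variation has moments of all orders.
\begin{itemize}
\item Smoothness of the data does not help. In Theorem \ref{thmain} the common noise is two-dimensional and the weights are rational functions of its terminal value, bounded with all their derivatives. There is a regular solution for every $T\neq1$, and no equilibrium for $T\geq1$. The Riccati solution has a self-similar singularity at one space-time point, which the noise almost surely avoids.
\item A BMO bound on the integrand and a short horizon do not help either. In Theorem \ref{thindex} the common noise is two-dimensional and the weights are bounded and measurable. According to the direction in which they wind, there is no approximate equilibrium, or there is an infinite-dimensional space of equilibria. Both conclusions persist on open sets of games (Corollary \ref{coropen}).
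\item Two Brownian motions are needed in the driftless class considered here (Proposition \ref{propone}). One common and one idiosyncratic Brownian motion, exactly as in \cite[Section 3.2]{MP}, are enough for bounded analytic weights that are not Lipschitz (Theorem \ref{thex}).
\end{itemize}

The closest earlier work concerns linear BSDE systems with unbounded coefficients. Starting from an example of \'Emery (see \cite[Example 2.1]{J}), Jackson and \v{Z}itkovi\'c \cite{JZ} and Jackson \cite[Example 2.2]{J} showed that uniqueness and existence may fail for BMO coefficients. Those coefficients are prescribed freely, through stopping times and a singular time change. Here they have to be produced by the Riccati system of a convex game, and in Theorem \ref{thmain} they arise from smooth Markovian data. Frei and dos Reis \cite{FdR} gave a game without equilibrium in which the associated quadratic BSDE system has no solution, whereas ours is solvable. Wang \cite{Wang} recently obtained existence and nonuniqueness results for a game of drift control with bounded terminal payoffs. The theory of decoupling fields \cite{MWZZ,FI} solves multidimensional forward-backward systems under a smallness condition on the product of two Lipschitz constants \cite[Theorem 1]{FI}. Our examples show that, for square integrable solutions on a given horizon, bounded invertibility of the corresponding matrix cannot replace this condition.

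We borrow several ideas from other fields. Homogeneous singular solutions are classical in the regularity theory of elliptic and parabolic systems \cite{DG,SJ}. The device of a player who imitates her opponent comes from imitation games \cite{MT}. Sections \ref{secmeas} and \ref{secex} use Hardy spaces of conformal martingales \cite{GS,Var} and the elementary theory of Toeplitz operators \cite[Chapter 7]{Dou}. The exponential in Section \ref{secex} is a relative of \'Emery's.

The remainder of this section sets up the game and its Riccati system. Section \ref{secmain} gives two lemmas and then builds the smooth counterexample step by step. Section \ref{secext} treats measurable weights and the case of a single Brownian motion. Section \ref{secex} works out the example with one common noise.

\subsection{Problem formulation}

Let $T>0$ and let $W=(W^1,\dots,W^m)$ be a Brownian motion with augmented filtration $\mathbb F=(\cF_t)$. Its first $m_0$ coordinates form the common noise and generate $\mathbb F^0=(\cF^0_t)$. Player $i\in\{1,\dots,n\}$ chooses $\alpha_i$ in the space $\cA^i$ of progressive $\R^{d_i}$-valued processes with $\|\alpha_i\|^2=\E\int_0^T|\alpha_{i,t}|^2dt<\infty$. For $\alpha\in\cA=\cA^1\times\dots\times\cA^n$, the state in $\R^d$ and the costs are
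\begin{equation}\label{game}
\begin{cases}
dX_t=\sum_{\ell=1}^m\sigma^\ell\alpha_t\,dW^\ell_t,\qquad X_0=x,\qquad \sigma^\ell\alpha=\sum_{i=1}^n\sigma_i^\ell\alpha_i,\\[2mm]
J^i(\alpha)=\E\Big[\int_0^T|\alpha_{i,t}|^2dt+X_T^\tr P^iX_T+2r^{i\tr}X_T\Big].
\end{cases}
\end{equation}
The \emph{regret} of player $i$ at $\alpha$ is $J^i(\alpha)-\inf_{\beta\in\cA^i}J^i(\beta,\alpha^{-i})$. An open-loop Nash equilibrium is a profile at which all regrets vanish. An $\varepsilon$-equilibrium is one at which they are at most $\varepsilon$.

For $d\times d$ matrices $\Pi=(\Pi^1,\dots,\Pi^n)$, let $\cM(\Pi)$ be the matrix with blocks
\[
\cM(\Pi)_{ij}=\mathbf 1_{i=j}I+\sum_\ell\sigma_i^{\ell\tr}\Pi^i\sigma_j^\ell .
\]
The Riccati method looks for the adjoint process of player $i$ in the form $\Pi^iX+\eta^i$. This leads to the Riccati system
\begin{equation}\label{ric}
\begin{cases}
d\Pi^i_t=-\sum_\ell\Gamma^{i,\ell}_t\sigma^\ell\Theta_t\,dt+\sum_\ell\Gamma^{i,\ell}_t\,dW^\ell_t,\qquad \Pi^i_T=P^i,\\[1mm]
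\cM(\Pi_t)\Theta_t=-\big(\sum_\ell\sigma_i^{\ell\tr}\Gamma^{i,\ell}_t\big)_{1\le i\le n},
\end{cases}
\end{equation}
to the linear BSDE
\begin{equation}\label{eta}
\begin{cases}
d\eta^i_t=-\sum_\ell\Gamma^{i,\ell}_t\sigma^\ell a_t\,dt+\sum_\ell\phi^{i,\ell}_t\,dW^\ell_t,\qquad \eta^i_T=r^i,\\[1mm]
\cM(\Pi_t)a_t=-\big(\sum_\ell\sigma_i^{\ell\tr}\phi^{i,\ell}_t\big)_{1\le i\le n},
\end{cases}
\end{equation}
and to the candidate equilibrium $\alpha=\Theta X+a$.

\begin{defi}\label{defreg}
A continuous $\mathbb F^0$-adapted solution $\Pi$ of \eqref{ric} is \emph{regular} if $\Pi$ and $\cM(\Pi)^{-1}$ are essentially bounded and $\int_0^T|\Gamma_t|^2dt$ has moments of all orders.
\end{defi}

\subsection{Notations and assumptions}

Throughout the paper we assume:

\medskip
\noindent\textbf{(H)} The matrices $\sigma_i^\ell$ are constant. Each $P^i$ is symmetric, nonnegative, essentially bounded and $\cF^0_T$-measurable. Each $r^i$ is square integrable and $\cF_T$-measurable.
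\medskip

Thus \eqref{game} is the model of \cite[Sections 3.2 and 3.3]{MP} with no discount, drift, running state cost or mean-field coefficient. It satisfies the standing assumptions of that paper, and $J^i$ is uniformly convex in $\alpha_i$.

\begin{remark}\label{remdict}
The notations of \cite{MP} are recovered as follows. Let $K^i$ be the Riccati solution of the control problem of player $i$ alone, which is bounded \cite{Tang}. Then $\Lambda^i=K^i$ and $\pi^i=\hat\pi^i=\Pi^i-K^i$. A regular solution therefore provides the bounded pair $(\pi,\hat\pi)$ of the conjecture. In \cite{MP} the matrix $\cM(\Pi)$ is inverted in two stages: first $\cM(K)$, then $\cM(K)^{-1}\cM(\Pi)$, which is written $Id-S_z\pi\Sigma$ there. The intermediate factor $\cM(K)^{-1}$ cancels from the final equations, and we do not claim that it is bounded. We shall check that it exists $dt\otimes\P$-a.e.\ in the game of Theorem \ref{thmain}, in the two basic games of Theorem \ref{thindex}, and in the game of Theorem \ref{thex}.
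\end{remark}

We write $\mathcal S^2$ for the continuous adapted processes with square integrable supremum, and $\|\cdot\|$ also for the norm of $L^2(\P)$. If $Z$ is a matrix with columns $Z^1,\dots,Z^m$, then $Z\,dW=\sum_\ell Z^\ell dW^\ell$. The \emph{integrand} of an It\^o process is its coefficient of $dW$. The integrand of $v\in L^2(\cF_T)$ is that of $\E[v|\cF_t]$. We identify $\CC^k$ with $\R^{2k}$, and a bar denotes complex conjugation.

A linear equation $dX=\sum_\ell(A^\ell X+c^\ell)dW^\ell$ with $\int_0^T(|A|^2+|c|^2)dt<\infty$ a.s.\ has a unique solution, and its fundamental matrix is invertible \cite[Chapter V]{Pro}. Let $\Phi$ be the fundamental matrix of the \emph{closed-loop equation} $dX=\sum_\ell\sigma^\ell\Theta X\,dW^\ell$. By It\^o's formula, an It\^o process $\Pi^i$ with integrand $\Gamma^i$ has the drift prescribed in \eqref{ric} if and only if $\Pi^i\Phi$ is a local martingale.

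\section{A test martingale to rule out a Nash equilibrium}\label{secmain}

\subsection{A verification lemma and a reduction}

We begin with the standard verification argument, which is valid when $\Gamma$ is bounded.

\begin{lemma}\label{lemver}
For $\alpha\in\cA$, let $p^i_t=\E[P^iX_T+r^i|\cF_t]$ and let $q^i$ be its integrand.
\begin{enumerate}[label=(\roman*)]
\item The profile $\alpha$ is a Nash equilibrium if and only if $\alpha_i+\sum_\ell\sigma_i^{\ell\tr}q^{i,\ell}=0$ for all $i$.
\item If \eqref{ric} has a regular solution with $\Gamma$ bounded, there is exactly one Nash equilibrium.
\end{enumerate}
\end{lemma}

\begin{proof}
By It\^o's isometry, the expression in (i) is half the gradient of the convex functional $J^i(\cdot,\alpha^{-i})$. This proves (i).

For (ii), set $a=\alpha-\Theta X$ and $\eta^i=p^i-\Pi^iX$. Then $\eta^i$ satisfies the first line of \eqref{eta} with $\phi^{i,\ell}=q^{i,\ell}-\Gamma^{i,\ell}X-\Pi^i\sigma^\ell\alpha$, and the condition in (i) becomes the second line. Now \eqref{eta} is a Lipschitz BSDE, so it has a unique square integrable solution. This determines $a$, and then $X$ through the Lipschitz equation $dX=\sum_\ell\sigma^\ell(\Theta X+a)dW^\ell$. Conversely, for these $a$ and $X$ the process $\Pi^iX+\eta^i$ is a square integrable martingale ending at $P^iX_T+r^i$. It equals $p^i$, and $\Theta X+a$ is an equilibrium.
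\end{proof}

Our examples all come from one construction. Let $S:\R^{k\times m}\to\R^{k'\times m}$ be a linear map, $G$ a bounded $\cF^0_T$-measurable $k\times k'$ matrix, and $\zeta\in L^2(\cF_T;\R^k)$. Consider the forward-backward system
\begin{equation}\label{fb}
d\xi_t=S(Z_t)\,dW_t,\qquad dY_t=Z_t\,dW_t,\qquad Y_T=G\xi_T+\zeta,
\end{equation}
where $\xi_0$ is given and $\|Z\|<\infty$. We attach to it a two-player game $\mathcal G(S,G,\zeta)$. Both controls take values in $\R^{k\times m}$, the state is $X=(\xi,U,D)\in\R^{k'}\times\R^k\times\R^k$, and
\begin{equation}\label{imit}
\begin{cases}
d\xi=S(\alpha_1)\,dW,\qquad dU=\alpha_2\,dW,\qquad dD=(\alpha_1-2\alpha_2)\,dW,\\[1mm]
J^1=\E\big[\int_0^T|\alpha_1|^2dt+|D_T|^2\big],\\[1mm]
J^2=\E\big[\int_0^T|\alpha_2|^2dt+|U_T|^2-4U_T^\tr(G\xi_T+\zeta)+2|G\xi_T|^2+c|\xi_T|^2\big].
\end{cases}
\end{equation}
Here $c$ is twice the square of the essential supremum of the operator norm of $G$. The quadratic part of the terminal cost of player 2 is $|U-2G\xi|^2+c|\xi|^2-2|G\xi|^2\geq0$, so \textbf{(H)} holds.

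\begin{defi}\label{defdec}
A \emph{regular field} for $(S,G)$ is a continuous $\mathbb F^0$-adapted It\^o process $(G_t)$, with $G_T=G$ and integrand $H=(H^1,\dots,H^m)$, such that:
\begin{enumerate}[label=(\alph*)]
\item $G_t$ and the inverse of the linear map $L_t:Z\mapsto Z-G_tS(Z)$ are essentially bounded, and $\int_0^T|H_t|^2dt$ has moments of all orders;
\item with $H\xi=(H^1\xi,\dots,H^m\xi)$ and $\theta_t\xi=L_t^{-1}(H_t\xi)$, the process $G_t\xi_t$ is a local martingale for every solution of $d\xi_t=S(\theta_t\xi_t)\,dW_t$.
\end{enumerate}
\end{defi}

\begin{lemma}\label{lemred}
Consider the game $\mathcal G(S,G,\zeta)$, and let $\widetilde G_t=\E[G|\cF_t]$.
\begin{enumerate}[label=(\roman*)]
\item Let $Z[\alpha_1]$ be the integrand of $G\xi_T+\zeta$. The two regrets are $2\|\alpha_1-\alpha_2\|^2$ and $2\|\alpha_2-Z[\alpha_1]\|^2$. Hence the Nash equilibria are the pairs $(Z,Z)$ where $Z$ solves \eqref{fb}.
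\item If $(G_t)$ is a regular field, then a regular solution of \eqref{ric} is given by
\begin{equation}\label{Pi}
\Pi^1_tX=(0,0,D),\qquad \Pi^2_tX=\big(c\,\xi-2\widetilde G_t^\tr(U-G_t\xi),\ U-2G_t\xi,\ 0\big).
\end{equation}
\item The matrix $\cM(K_t)$ of Remark \ref{remdict} is invertible if and only if $\widetilde L_t:Z\mapsto Z-\widetilde G_tS(Z)$ is.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By It\^o's isometry, $J^1=2\|\alpha_1-\alpha_2\|^2+2\|\alpha_2\|^2+|D_0|^2$. Since $\xi$ does not depend on $\alpha_2$, the cost $J^2$ equals $2\|\alpha_2-Z[\alpha_1]\|^2$ plus terms free of $\alpha_2$.

(ii) The terminal values in \eqref{Pi} are the matrices $P^1,P^2$ of \eqref{imit}, and $\Pi$ is bounded. We have $\Gamma^1=0$ and
\begin{equation}\label{Gam}
|\Gamma^2|\le C(|H|+|\widetilde H|),
\end{equation}
where $\widetilde H$ is the integrand of the bounded martingale $\widetilde G$. This gives the moment condition. Next,
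\begin{equation}\label{Mform}
\cM(\Pi_t)(a_1,a_2)=2\big(a_1-a_2,\ a_2-G_tS(a_1)\big),
\end{equation}
so $\cM(\Pi)^{-1}$ is bounded because $L^{-1}$ is. The second line of \eqref{ric} reads $\cM(\Pi)\Theta X=(0,2H\xi)$, that is, $\Theta X=(\theta\xi,\theta\xi)$.

Let $X$ solve the closed-loop equation. The local martingale $G_t\xi_t$ has integrand $H\xi+G_tS(\theta\xi)=\theta\xi$, which is also the integrand of $U$. Thus $U_t-G_t\xi_t$ is constant, and every component in \eqref{Pi} is a local martingale. This is the first line of \eqref{ric}.

(iii) When the opponent's control is zero, the quadratic part of the value function at time $t$ is $|D|^2$ for player 1. For player 2 it is $|U|^2-4U^\tr\widetilde G_t\xi$ plus a function of $\xi$ alone. Hence $\cM(K_t)$ is given by \eqref{Mform} with $\widetilde G_t$ in place of $G_t$.
\end{proof}

\subsection{The method and the counterexample}

We now take $m=m_0=2$ and proceed as follows.
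\begin{itemize}[label={}]
\item \textbf{Step 1.} We find a divergence-free matrix heat polynomial $F$ that vanishes at one space-time point and is invertible elsewhere.
\item \textbf{Step 2.} We use $F$ to define $S$, $G$ and $\zeta$.
\item \textbf{Step 3.} We show that $F$ turns every solution of the two differential equations in \eqref{fb} into a local martingale.
\item \textbf{Step 4.} We deduce a regular solution of the Riccati system.
\item \textbf{Step 5.} We evaluate the martingale at the time where $F$ vanishes, which excludes equilibria.
\item \textbf{Step 6.} We check that the linear BSDE \eqref{eta} has no solution.
\end{itemize}

\subsubsection{Step 1: choose the polynomial}

Let $\lambda=e^{2\pi\ii/3}$, so that $1+\lambda+\bar\lambda=0$ and $\Re\lambda^2=-\frac12$. For $(s,w)\in\R\times\R^2$ set
\[
h_0=|w|^2-2s,\qquad h_1=w_1^2-w_2^2,\qquad h_2=2w_1w_2,
\]
\[
A_1=\lambda\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
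A_2=\bar\lambda\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
F=h_0I+h_1A_1+h_2A_2 .
\]
Each $h_j$ is annihilated by $\partial_s+\frac12\Delta_w$. With $\partial_\ell=\partial/\partial w_\ell$ and $e_1,e_2$ the canonical basis,
\begin{equation}\label{div}
\sum_{\ell=1}^2(\partial_\ell F)e_\ell=\nabla h_0+A_1\nabla h_1+A_2\nabla h_2=2(1+\lambda+\bar\lambda)w=0 .
\end{equation}
Moreover $\det F=h_0^2-\lambda^2h_1^2-\bar\lambda^2h_2^2$ has real part $h_0^2+\frac12|w|^4$. Put $\delta=|s|+|w|^2$. Since $\delta\le\frac12|h_0|+\frac32|w|^2$, the Cauchy-Schwarz inequality gives $|\det F|\geq\delta^2/5$. Therefore
\begin{equation}\label{Fbound}
|F|+|h_1|+|h_2|\le C\delta,\qquad |F^{-1}|\le C/\delta\quad\text{for }(s,w)\neq(0,0).
\end{equation}

\subsubsection{Step 2: define the game}

Let $Y\in\CC^2$, $Z\in\CC^{2\times2}$ and $\xi=(\xi^1,\xi^2)\in\CC^2\times\CC^2$. Define
\begin{equation}\label{SG}
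S(Z)=(ZA_1-A_1Z,\ ZA_2-A_2Z),\qquad \mathbf G(s,w)\xi=-F^{-1}(h_1\xi^1+h_2\xi^2),
\end{equation}
and take
\[
G=\mathbf G(1,W_T),\qquad \zeta=F(1,W_T)^{-1}e_1 .
\]
The function $\mathbf G$ is rational, smooth away from the origin, and invariant under $(s,w)\mapsto(\rho^2s,\rho w)$ for $\rho>0$. Hence
\begin{equation}\label{Gder}
|\nabla_w^j\mathbf G|\le C_j\,\delta^{-j/2},\qquad j\geq0,
\end{equation}
and in the same way $|\nabla_w^jF^{-1}|\le C_j\delta^{-1-j/2}$. Since $\delta\geq1$ for $s=1$, the weights of $\mathcal G(S,G,\zeta)$ are rational functions of $W_T$, bounded with all their derivatives. The state space is $\CC^8=\R^{16}$.

Put $t_*=T-1$. A subscript $t$ on $F$, $h_j$ or $\delta$ means evaluation at $(t-t_*,W_t)$. The processes $F_t$ and $h_{j,t}$ are martingales in $\mathcal S^2$.

\subsubsection{Step 3: derive the test martingale}

\begin{lemma}\label{lemtest}
Suppose that $\int_0^T|Z_t|^2dt<\infty$ a.s., $dY=Z\,dW$ and $d\xi=S(Z)\,dW$. Then
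\[
M_t=F_tY_t+h_{1,t}\,\xi^1_t+h_{2,t}\,\xi^2_t
\]
is a local martingale.
\end{lemma}

\begin{proof}
All the factors are local martingales, so the drift of $M$ is the sum of their brackets. Since $\partial_\ell F-\sum_{j=1}^2(\partial_\ell h_j)A_j$ is a multiple of the identity, this drift is
\[
\sum_\ell\Big((\partial_\ell F)Z+\sum_{j=1}^2\partial_\ell h_j\,(ZA_j-A_jZ)\Big)e_\ell
=Z\sum_\ell(\partial_\ell F)e_\ell .
\]
It vanishes by \eqref{div}.
\end{proof}

\subsubsection{Step 4: solve the Riccati system}

Let $T\neq1$. Almost surely $\delta_t>0$ for all $t\in[0,T]$, because either $t_*<0$, or $t_*>0$ and $W_{t_*}\neq0$ a.s. Thus $G_t=\mathbf G(t-t_*,W_t)$ is a bounded continuous It\^o process with $G_T=G$. We check that it is a regular field.

By \eqref{SG},
\[
L_tZ=Z+F_t^{-1}(ZF_t-F_tZ)=F_t^{-1}ZF_t ,
\]
so $L_t^{-1}$ is bounded by \eqref{Fbound}.

By \eqref{Gder}, $|H_t|^2\le C/\delta_t$. If $T<1$, this is bounded. If $T>1$, it is bounded on $[0,t_*/2]$. For $t\geq t_*/2$, $p\geq1$ and $\epsilon=1/(2p)$, the inequality $\delta_t\geq|t-t_*|^{1-\epsilon}|W_t|^{2\epsilon}$ gives
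\[
\big(\E\,\delta_t^{-p}\big)^{1/p}\le|t-t_*|^{\epsilon-1}\big(\E|W_t|^{-1}\big)^{1/p}\le C|t-t_*|^{\epsilon-1}.
\]
The right side is integrable in $t$. By Minkowski's inequality, $\int_0^T|H_t|^2dt\in L^p$. This proves (a) of Definition \ref{defdec}.

For (b), let $d\xi=S(\theta\xi)\,dW$, and set $Z=\theta\xi$, $Y_t=G_0\xi_0+\int_0^tZ\,dW$ and $y_t=Y_t-G_t\xi_t$. The integrand of $y$ is $L_tZ-H\xi=0$, so $y$ is absolutely continuous, with $y_0=0$. The process of Lemma \ref{lemtest} is $M=Fy$, and its drift is $F_t\dot y_t$. This drift vanishes and $F_t$ is invertible, so $y=0$. Hence $G_t\xi_t=Y_t$ is a local martingale.

Lemma \ref{lemred} now gives a regular solution of \eqref{ric}. The process $\widetilde H$ is bounded because $\mathbf G(1,\cdot)$ is Lipschitz. When $T<1$, \eqref{Gam} shows that $\Gamma$ is bounded, and Lemma \ref{lemver} yields a unique equilibrium.

\subsubsection{Step 5: exclude equilibria}

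Let $T\geq1$ and suppose that there is an equilibrium. By Lemma \ref{lemred}, the system \eqref{fb} has a solution, and $\xi,Y\in\mathcal S^2$. The local martingale $M$ then has an integrable supremum, so it is a martingale. The terminal condition gives
\[
M_T=F_T(Y_T-G\xi_T)=F_T\zeta=e_1 .
\]
Hence $M_t=e_1$ for all $t$. At $t=t_*\in[0,T)$, the bound \eqref{Fbound} yields
\begin{equation}\label{contra}
1\le C\,|W_{t_*}|^2\big(|Y_{t_*}|+|\xi_{t_*}|\big)\qquad\text{a.s.}
\end{equation}
If $T=1$, the right side is zero. If $T>1$, then $W_{t_*}$ is a nondegenerate Gaussian vector in the plane and $\E|W_{t_*}|^{-2}=\infty$, so $|Y_{t_*}|+|\xi_{t_*}|$ is not integrable. Both cases are contradictory.

\subsubsection{Step 6: check the linear BSDE}

Let $T>1$. Suppose that \eqref{eta}, for the solution \eqref{Pi}, has a solution with $\eta\in\mathcal S^2$ and $\int_0^T|\phi|^2dt<\infty$ a.s. The process $\eta^1$ and the $D$-component of $\eta^2$ have zero drift and zero terminal value, so they vanish. Write the $U$-component of $\eta^2$ as $-2y$. By \eqref{Mform}, the two components of $a$ are equal, say to $z$, and
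\[
dy=-\sum_\ell H^\ell S(z)^\ell\,dt+L_tz\,dW,\qquad y_T=\zeta .
\]
Solve $d\xi=S(\theta\xi+z)\,dW$ with $\xi_0=0$, and put $Z=\theta\xi+z$ and $Y_t=G_t\xi_t+y_t$. By Definition \ref{defdec}(b), the drift of $G_t\xi_t$ is $\sum_\ell H^\ell S(z)^\ell$. Hence $Y$ has no drift, and its integrand is $H\xi+G_tS(Z)+L_tz=Z$.

By Lemma \ref{lemtest}, $Fy$ is a local martingale. It is a martingale because $F,y\in\mathcal S^2$. Thus $F_ty_t=e_1$ for all $t$, and $|y_{t_*}|\geq|W_{t_*}|^{-2}/C$ is not integrable. This is a contradiction.

\medskip
The six steps prove our main result.

\begin{theorem}\label{thmain}
Let $m=m_0=2$. There is a two-player game \eqref{game} in $\R^{16}$, satisfying \textbf{(H)}, in which $P^i$ and $r^i$ are rational functions of $W_T$, bounded with all their derivatives. These functions and the matrices $\sigma_i^\ell$ do not depend on $T$. For every initial state:
\begin{enumerate}[label=(\roman*)]
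\item for every $T\neq1$, the Riccati system \eqref{ric} has a regular solution;
\item for $T<1$, there is exactly one Nash equilibrium;
\item for $T\geq1$, there is no Nash equilibrium;
\item for $T>1$, the linear BSDE \eqref{eta} associated with the solution in (i) has no solution with $\eta\in\mathcal S^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $t<T$, the map $\widetilde L_t=\E[L_T|\cF_t]$ is a real-analytic function of $w=W_t$. By \eqref{Gder}, its distance to $Z\mapsto F(1,w)^{-1}ZF(1,w)$ tends to zero as $|w|\to\infty$. Its determinant is therefore not identically zero, and $\cM(K)$ is invertible $dt\otimes\P$-a.e.\ by Lemma \ref{lemred}(iii).
\end{remark}

\section{Some extensions}\label{secext}

\subsection{The case of measurable weights}\label{secmeas}

Theorem \ref{thmain} concerns one particular game and long horizons. Measurable weights give failures that occur on every horizon and survive perturbations.

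Let $m\geq2$ and $m_0\le2$, and put $B=W^1+\ii W^2$. We take $\xi,Y\in\CC$ and $Z\in\CC^{1\times m}$, so that the state space of \eqref{imit} is $\R^6$. With $Z^\pm=\frac12(Z^1\mp\ii Z^2)$ we have
\[
Z\,dW=Z^+dB+Z^-d\bar B+\sum_{\ell\geq3}Z^\ell dW^\ell .
\]
Define $S$ by $S(Z)\,dW=Z^+dB$. For a bounded complex $\cF_T^0$-measurable variable $g$, let $G$ be multiplication by $1-g$. We denote the resulting game by $\mathcal G_g(\zeta)$.

Let $\cH$ be the closed subspace of $L^2(\cF_T;\CC)$ formed by the integrals $\int_0^T\varphi\,dB$ with $\|\varphi\|<\infty$. The orthogonal projection $Q$ on $\cH$ annihilates constants and sends $\int_0^TZ\,dW$ to $\int_0^TZ^+dB$. The forward equation in \eqref{fb} thus says that $\xi_T=\xi_0+QY_T$. Substituting $Y_T=(1-g)\xi_T+\zeta$, we find that the Nash equilibria are in affine bijection, through $v=\xi_T$, with the solutions of the Toeplitz equation
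\begin{equation}\label{toep}
v\in\xi_0+\cH,\qquad Q(gv)=Q\zeta .
\end{equation}
The inverse map takes for $Z$ the integrand of $(1-g)v+\zeta$.

To solve the Riccati system, we only need a logarithm of $g$.

\begin{lemma}\label{lemlog}
Suppose that $g=e^f$, where $f$ is $\cF^0_T$-measurable, has moments of all orders, and has bounded real part. Write
\[
f_t=\E[f|\cF_t]=f_0+f^+_t+f^-_t,\qquad f_t^+=\int_0^t\varphi^+dB,\qquad f_t^-=\int_0^t\varphi^-d\bar B .
\]
Then $G_t=1-e^{f_t}$ is a regular field, so that \eqref{ric} has a regular solution. If $f$ is bounded, then $\int\Gamma\,dW$ is a BMO martingale.
\end{lemma}

\begin{proof}
The map $L_t$ multiplies $Z^+$ by $e^{f_t}$ and fixes $Z^-,Z^3,\dots,Z^m$. Since $\Re f_t$ is bounded, so are $G_t$ and $L_t^{-1}$. We have $H=-e^{f_t}\varphi$, where $\varphi$ is the integrand of $f$, so the moment condition follows from the Burkholder-Davis-Gundy inequality.

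Next, $(\theta\xi)^+=-\varphi^+\xi$, so the equation in Definition \ref{defdec}(b) is $d\xi=-\xi\,df^+$. Since $\langle B,B\rangle=0$, its solution is $\xi_t=\xi_0e^{-f_t^+}$. Hence $G_t\xi_t=\xi_t-\xi_0e^{f_0+f_t^-}$ is a local martingale. The last claim follows from \eqref{Gam}, because bounded martingales are in BMO.
\end{proof}

The process $\int_0^t(T-u)^{-1/2}dB_u$ is a time-changed planar Brownian motion whose clock tends to infinity as $t\uparrow T$. It reaches the unit circle at a time $\tau<T$. Let $b_t$ be this process stopped at $\tau$, and let $b=b_T$. Then $b_0=0$ and $|b|=1$. By It\^o's formula and $\langle B,B\rangle=0$,
\begin{equation}\label{inner}
v\in\CC+\cH\quad\Longrightarrow\quad bv\in\cH\ \text{ and }\ \E[bv|\cF_t]=b_t\,\E[v|\cF_t].
\end{equation}
Thus $b$ plays the role of the function $z$ on the unit circle. The two hypotheses below correspond to winding numbers $1$ and $-1$.

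\begin{theorem}\label{thindex}
Let $m\geq m_0=2$, $T>0$ and $\kappa>0$, and let $g$ be bounded and $\cF_T^0$-measurable.
\begin{enumerate}[label=(\alph*)]
\item If $\Re(g\bar b)\geq\kappa$ a.s.\ and $\xi_0\neq0$, then $\mathcal G_g(0)$ has no $\varepsilon$-equilibrium for $\varepsilon<\kappa^2|\xi_0|^2/2$.
\item If $\Re(gb)\geq\kappa$ a.s., then for every initial state and every $\zeta$, the Nash equilibria of $\mathcal G_g(\zeta)$ form a nonempty affine space of infinite dimension.
\end{enumerate}
In both cases \eqref{ric} has a regular solution for which $\int\Gamma\,dW$ is a BMO martingale.
\end{theorem}

\begin{proof}
In both cases $|g|\geq\kappa$, so Lemma \ref{lemlog} applies to the principal logarithm of $g$, which is bounded.

(a) For $v\in\CC+\cH$, \eqref{inner} gives
\[
\kappa\|v\|^2\le\Re\E\big[gv\,\overline{bv}\big]=\Re\E\big[Q(gv)\,\overline{bv}\big]\le\|Q(gv)\|\,\|v\| .
\]
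Let $\alpha\in\cA$ and $Z=Z[\alpha_1]$. Then $Q\int_0^T(\alpha_1-Z)\,dW=\xi_T-\xi_0-Q((1-g)\xi_T)=Q(g\xi_T)$. Hence
\begin{equation}\label{low}
\|\alpha_1-Z\|\geq\|Q(g\xi_T)\|\geq\kappa\|\xi_T\|\geq\kappa|\xi_0| .
\end{equation}
By Lemma \ref{lemred}(i), the sum of the two regrets is at least $\|\alpha_1-Z\|^2\geq\kappa^2|\xi_0|^2$.

(b) For $v\in\cH$ we have $\Re\E[Q(gbv)\bar v]\geq\kappa\|v\|^2$. By the Lax-Milgram theorem, $v\mapsto Q(gbv)$ is invertible on $\cH$. So for each $k\in\cH$, equation \eqref{toep} has exactly one solution in $\xi_0+k+b\cH$. It remains to show that $b\cH$ has infinite codimension in $\cH$.

Let $0<t_1<\dots<t_N\le T/2$, and suppose that $k=\sum_jc_jb_{t_j}$ belongs to $b\cH$. By \eqref{inner} at $t=3T/4$, the variable $k/b_t$ is square integrable. On $\{\tau>T/2\}$, the conditional law of $b_t$ given $\cF_{T/2}$ has a positive continuous density near the origin, namely that of a planar Brownian motion killed on the circle. Thus $\E[|b_t|^{-2}|\cF_{T/2}]=\infty$ on this event, and $k=0$ there. The event has positive probability, and on it $(b_{t_1},\dots,b_{t_N})$ coincides with a nondegenerate Gaussian vector. Hence all the $c_j$ vanish. The codimension is at least $N$, and $N$ is arbitrary.
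\end{proof}

The basic examples are $g=b$ and $g=\bar b$. For them $\E[g|\cF_t]\neq0$ a.s.\ for $t>0$, so $\cM(K)$ is invertible a.e. One may also let $g$ be the cube root of unity nearest to $b$. Then $g$ satisfies (a) and $\bar g$ satisfies (b), with $\kappa=\frac12$. The weights of these two games take three values and have the same law.

We now perturb these games inside the full finite-horizon model of \cite{MP}, with the same dimensions and noises and no discount. The state equation and the costs may then contain drift terms, running costs, cross terms, and conditional means given the common noise. We measure matrix coefficients in $L^\infty$, and affine terms and the initial state in $L^2$.

\begin{corollary}\label{coropen}
A game as in Theorem \ref{thindex}(a) has a neighbourhood in which, for some $\varepsilon>0$, no game has an $\varepsilon$-equilibrium. A game as in Theorem \ref{thindex}(b) has a neighbourhood in which every game has an infinite-dimensional affine space of equilibria. In particular, with a two-dimensional common noise, games that have an equilibrium are not dense.
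\end{corollary}

\begin{proof}
Write $(\nabla_{\alpha_1}J^1,\nabla_{\alpha_2}J^2)=\cN\alpha+\nu$, where $\cN$ is a bounded operator on $\cA$. Conditional expectations are contractions in $L^2$, so the usual Gronwall estimate for the state shows that $(\cN,\nu)$ depends continuously, in norm, on the coefficients. For $\mathcal G_g(\zeta)$,
\begin{equation}\label{grad}
\cN\alpha+\nu=4\big(\alpha_1-\alpha_2,\ \alpha_2-Z[\alpha_1]\big).
\end{equation}
The diagonal blocks $\cN_{ii}$ equal $4I$, so nearby they lie between $3I$ and $5I$. In a nearby game the equilibria are therefore the zeros of $\cN\alpha+\nu$, and the sum of the regrets is at least $\|\cN\alpha+\nu\|^2/10$.

In case (a), combine \eqref{low}, \eqref{grad} and the bound $\|Z[\alpha_1]\|\le C\|\xi_T\|$. This gives $\|\cN\alpha+\nu\|\geq c_0(1+\|\alpha\|)$ for all $\alpha$ and some $c_0>0$. The same inequality holds nearby with $c_0/2$.

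In case (b), the kernel of $\cN$ is infinite-dimensional. Since an equilibrium exists for every $\zeta$, the range of $\cN$ contains $\{0\}\times\cA^2$. The first component of \eqref{grad} is onto, so $\cN$ is onto. Let $\mathcal R$ be a bounded right inverse. If $\cN'$ is close to $\cN$, then $\cN'\mathcal R$ is invertible. Hence $\cN'$ is onto, and $\ker\cN'$ and $\ker\cN$ are both complements of the range of $\mathcal R$. They have the same dimension.
\end{proof}

\subsection{The case of a single Brownian motion}

With deterministic coefficients, adding Brownian motions only lengthens the computations \cite[Section 3.3]{MP}. With random weights it changes the answer: in the class \eqref{game}, none of the above can happen for $m=1$.

\begin{prop}\label{propone}
Let $m=1$ and assume \textbf{(H)}. If \eqref{ric} has a regular solution, then the game \eqref{game} has exactly one Nash equilibrium for every $x$ and all $r^1,\dots,r^n$.
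\end{prop}

\begin{proof}
We drop the index $\ell$. Let $V_t$ be the column of blocks $\sigma_i^\tr\Pi^i_t$, and set
\[
R_t=I+\sigma V_t=I+\sum_i\sigma_i\sigma_i^\tr\Pi^i_t .
\]
Since $\cM(\Pi)=I+V\sigma$, the inverse $R^{-1}=I-\sigma\cM(\Pi)^{-1}V$ is bounded. The local martingale $R\Phi$ has integrand $\sigma\big(\cM(\Pi)\Theta+(\sigma_i^\tr\Gamma^i)_i\big)\Phi=0$. So $\Phi_t=R_t^{-1}R_0$ is a bounded martingale, and $\E[R_T^{-1}]=R_0^{-1}$ is invertible.

At an equilibrium, $\alpha_i=-\sigma_i^\tr q^i$ by Lemma \ref{lemver}(i). Thus $X+\sum_i\sigma_i\sigma_i^\tr p^i$ is a constant vector $\mu$, and
\begin{equation}\label{XT}
X_T=R_T^{-1}\Big(\mu-\sum_i\sigma_i\sigma_i^\tr r^i\Big),\qquad \E[X_T]=x .
\end{equation}
Since $\E[R_T^{-1}]$ is invertible, \eqref{XT} determines $\mu$ and $X_T$, hence $p^i$ and $\alpha$. Conversely, define $X_T$ by \eqref{XT}, then $p^i,q^i$ as in Lemma \ref{lemver}, and put $\alpha_i=-\sigma_i^\tr q^i$. The martingale $\mu-\sum_i\sigma_i\sigma_i^\tr p^i_t$ ends at $X_T$, starts at $x$ and has integrand $\sigma\alpha$. It is the state associated with $\alpha$, so $\alpha$ is an equilibrium.
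\end{proof}

\section{Example}\label{secex}

We end with an example in the exact setting of \cite[Section 3.2]{MP}. Here $m=2$ and $m_0=1$, so $W^1$ is the common noise and $W^2$ is idiosyncratic. Consider the game $\mathcal G_g(0)$ of Section \ref{secmeas} with
\[
g=e^f,\qquad f=\tfrac{\ii}{2}(W^1_T)^2 .
\]
Its weights are bounded real-analytic functions of $W^1_T$. There are no linear terms, so $\eta=0$ solves \eqref{eta}. With $\chi=1-\ii(T-t)$, a Gaussian integral gives $\E[g|\cF_t]=\chi^{-1/2}\exp\big(\ii(W^1_t)^2/(2\chi)\big)$. This never vanishes, so $\cM(K_t)$ is always invertible.

\begin{theorem}\label{thex}
For every $T>0$, the Riccati system of this game has a regular solution, with $|\Gamma_t|\le C_T(1+|W^1_t|)$. If $\xi_0\neq0$, the game has a Nash equilibrium if and only if $T<\pi/2$. The equilibrium is then unique, and
\[
\E|\xi_T|^2=\frac{|\xi_0|^2}{\sqrt{\cos T}} .
\]
\end{theorem}

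\begin{proof}
Lemma \ref{lemlog} applies with $\varphi^+=\varphi^-=\frac\ii2W^1$. We have $|H_t|\le C|W^1_t|$ and $|\widetilde H_t|\le C\,\E[|W^1_T|\,|\cF_t]$, so the first claim follows from \eqref{Gam}.

Fix $t\in[0,T]$ with $T-t<\pi/2$. For $u\in[t,T]$ put $\Delta^\pm_u=f^\pm_u-f^\pm_t$ and $I_u=\int_t^uW^1dW^2$, so that $\Re\Delta^\pm_u=\mp I_u/2$. Given $\cF_t$ and the path of $W^1$, the process $I$ is a Gaussian martingale. Therefore
\begin{equation}\label{CM}
\E\big[e^{\pm I_T}\big|\cF_t\big]=\E\Big[e^{\frac12\int_t^T(W^1_u)^2du}\Big|\cF_t\Big]
=\frac{\exp\big(\frac12(W^1_t)^2\tan(T-t)\big)}{\sqrt{\cos(T-t)}} .
\end{equation}
The last equality is the Cameron-Martin formula \cite[Chapter XI, \S1]{RY}, continued analytically up to its first singularity. By \eqref{CM} and Doob's inequality under the same conditioning, the four processes $e^{\pm\Delta^+}$, $e^{\pm\Delta^-}$ have square integrable suprema on each event $\{|W^1_t|\le\rho\}$.

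Suppose that $(\xi,Y,Z)$ solves \eqref{fb}. Then $N=\xi-Y$ satisfies $dN=-Z^-d\bar B$ and $N_T=g\xi_T$. On $\{|W^1_t|\le\rho\}$, the two processes
\[
e^{f_t}\,\xi_u\,e^{\Delta^+_u}\qquad\text{and}\qquad N_u\,e^{-\Delta^-_u},\qquad u\in[t,T],
\]
are local martingales with integrable suprema and the same terminal value. They are therefore equal. The differential of the first is a multiple of $dB$, and that of the second is a multiple of $d\bar B$, so both are constant. Letting $\rho\to\infty$, we get
\begin{equation}\label{forced}
\xi_T=\xi_t\,e^{-\Delta^+_T}.
\end{equation}
By \eqref{CM} and the inequality $\E|\xi_t|^2\geq|\xi_0|^2$, it follows that
\[
\E|\xi_T|^2\geq\frac{|\xi_0|^2}{\sqrt{\cos(T-t)}} .
\]
If $T\geq\pi/2$, we let $t\downarrow T-\pi/2$ and reach a contradiction.

If $T<\pi/2$, then \eqref{forced} with $t=0$ leaves the single candidate $v=\xi_0e^{-f^+_T}$. The processes $e^{-f^+}$ and $e^{f^-}$ are square integrable martingales. Hence $v\in\xi_0+\cH$, and $gv=\xi_0e^{f_0+f^-_T}$ is orthogonal to $\cH$. So $v$ solves \eqref{toep}, and \eqref{CM} gives its second moment.
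\end{proof}

For $T\geq\pi/2$, both \eqref{ric} and \eqref{eta} are thus solvable, but the resulting feedback is not admissible and no other equilibrium replaces it. The weight $g$ is not a Lipschitz function of $W^1_T$, while the smooth example of Theorem \ref{thmain} uses two common Brownian motions. We do not know whether a regular solution guarantees an equilibrium when the common noise is one-dimensional and the weights are Lipschitz functions of its terminal value.

\end{document}
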